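# Nearly Lossless Coarsening for Multiway Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel algorithms contract a graph before partitioning it, and their classical analysis charges a constant factor in edge-cut for each level of contraction. We show that a total loss of $1+\varepsilon$ is attainable in every graph and for any number of parts. Fix $\varepsilon,\theta>0$. Given an unweighted graph and $k\ge1$, a randomized polynomial-time algorithm contracts it to a graph with $O(k^{1+\theta})$ edges. Each fixed partition with edge-cut $c$ has, with probability at least $1/2$, a counterpart in the coarse graph that cuts at most $(1+\varepsilon)c$ edges and moves an $O(c/k)$ fraction of the vertices. The result extends to weighted hypergraphs of bounded rank and to vertex separators in graphs of bounded degree. It gives a randomized $(1+\varepsilon)$-approximate kernel with $O(c^{1+\theta})$ edges for Edge Multiway Cut with optimum $c$; the known exact kernel has $O(c^6)$ edges. In the weighted theorem, the factor $k^\theta$ cannot be replaced by a polylogarithm. The coarsening uses linear programming rather than matching heuristics, and its constants are very large.

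**Keywords:** Multilevel Partitioning Methods, Graph Coarsening, Multiway Cut, Vertex Separators.

## 1 Introduction

Dividing a graph into parts of prescribed sizes, with few edges between them, is a basic step in parallel computing, circuit layout and sparse matrix factorization. The problem is NP-hard, and in practice it is usually attacked by the multilevel method [2, 13]. Edges are contracted until the graph is small, the small graph is partitioned, and the partition is carried back and improved locally. Contraction discards almost all partitions, so the method depends on a good one being left.

Karypis and Kumar [14] examined this question. They describe an ideal "perfect" coarsening, in which the coarse graph has bisections as good as those of the original, and they estimate how far matching heuristics fall short of it. Their estimates assume small separators and an edge-cut governed by average degrees and weights. On triangulations, the edge-cut then grows at each level by a factor of about 1.18 for random matching and 1.11 for heavy-edge matching. Over $\log n$ levels these factors multiply to a power of $n$. This leaves open whether the loss belongs to the heuristics or to contraction itself.

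We show that nearly perfect coarsenings exist without any separator assumption, and that they can be computed in randomized polynomial time. Suppose an unweighted graph has a balanced $p$-way partition with edge-cut $c$. Without finding this partition, we contract the graph to $O((pc)^{1+\theta})$ edges. With probability at least $1/2$, the coarse graph still has a partition with edge-cut at most $(1+\varepsilon)c$ and imbalance at most $\varepsilon$. The constants $\varepsilon$ and $\theta$ are arbitrary but fixed. The guarantee applies to each partition fixed in advance, optimal or not.

The main difficulty arises for three or more parts. Optimal three-way cuts have no polynomial-time approximation scheme unless P = NP [7], even when there are only three terminals. The algorithm must therefore retain nearly optimal partitions that it cannot itself compute.

Section 2 states the main theorem, outlines the algorithm, and compares it with earlier work. Section 3 contains the proofs, the consequences for edge-cuts and vertex separators, and a lower bound. Section 4 discusses what remains open.

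## 2 Nearly Lossless Coarsening

Let $G=(V,E)$ have edge weights $w_e$. An edge may contain up to $q$ vertices, so $q=2$ is the case of graphs. Parallel edges are allowed.

A *partition* is a labeling $x$ of $V$. Its edge-cut $\operatorname{cut}(x)$ is the total weight of the edges on which $x$ is not constant. A *mass* is a function $\mu:V\to\mathbb R_{\ge0}$, and $\mu(x,y)$ is the mass of the vertices on which $x$ and $y$ differ.

A coarsening is specified by a set $F$ of *kept* edges; all other edges are contracted. A partition is *$F$-coarse* if every edge it cuts lies in $F$. These are exactly the projections of the partitions of the coarse graph, and projection preserves the edge-cut and the part sizes.

**Theorem 1 (Nearly Lossless Coarsening)** *Fix $\varepsilon,\theta\in(0,1)$ and $q\ge2$. There are a constant $C$ and a randomized algorithm with the following properties. The input consists of $G$ with all $w_e\ge1$, a mass $\mu$, a bound $k\ge\max(1,\mu(V))$, and an integer $s\ge1$. In time polynomial in the input size, $k$ and $s$, the algorithm returns a set $F$ with*
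$$w(F)\le C\,s\,k^{1+\theta}.$$
*For every fixed partition $x$, with probability at least $1-2^{-s}$ there is an $F$-coarse partition $y$, using only labels of $x$, such that*
$$\operatorname{cut}(y)+\mu(x,y)\le(1+\varepsilon)\operatorname{cut}(x).\tag{1}$$

The constant depends neither on the size of $G$ nor on the number of parts. One run of the algorithm starts with $\mu_1=\mu$ and performs a constant number $R$ of rounds. Round $j$ has three phases.

**Decomposition Phase** The vertices are divided into *regions*. Each vertex $v$ is assigned a vertex $\pi(v)$, its *port*, which need not lie in the same region. The vertices of a region use at most $K$ ports, where $K$ is a constant. An edge is *inner* if it lies in one region, and is a *border* edge otherwise. All border edges are kept. We set
$$b(v)=\mu_j(v)+w(\text{border edges containing }v).$$

**Local Partitioning Phase** For each region $A$ and each partition $\sigma$ of its ports into classes, we form a network $H_{A,\sigma}$. It consists of $A$, the inner edges of $A$, and one new terminal for each class. Each $v\in A$ is joined to the terminal of the class of $\pi(v)$ by an edge of weight $b(v)$. We solve a linear relaxation of the problem of separating the terminals, round the solution, and keep the inner edges that it cuts. The dual solution supplies a mass $\nu_{A,\sigma}$ on $A$.

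**Reweighting Phase** The mass for the next round is
$$\mu_{j+1}=2b+\sum_{A,\sigma}\nu_{A,\sigma}.$$

After the last round, every edge that was never kept is contracted.

### 2.1 Comparison with Other Coarsening and Sparsification Schemes

The closest result for balanced partitioning is due to Fox, Klein and Mozes [10]. They contract a planar graph to total weight $O(\log n)$ times its optimal bisection, losing $1+\varepsilon$ in the cut and $\varepsilon$ in the balance. Their construction relies on planar duality. Loukas [18] gives spectral guarantees for coarsenings of general graphs, from which he derives bounds on conductance.

A second line of work preserves minimum cuts between terminals in unweighted graphs. Chuzhoy [6] obtained constant loss for two-way cuts with size cubic in the total terminal degree $\kappa$. Chen and Tan [5] obtained loss $1+\varepsilon$ and near-linear size for two-way cuts in planar graphs. Table 1 lists the results for multiway cuts in general graphs. For vertex cuts, Eiben, Sharma and Wahlström [8] give exact networks of quasi-polynomial size, with no restriction on the degree.

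| Source | Terminal partitions preserved | Loss | Edges |
|---|---|---|---|
| Kratsch and Wahlström [15] | all, with at most $p$ parts | none | $O(\kappa^{p+1})$ |
| Wahlström [23] | all | $2$ | $O(\kappa^3)$ |
| Sheng and Xiao [21] | all | none | $O(\kappa^6)$ |
| Corollary 3 | all | $1+\varepsilon$ | $O(\kappa^{2+\theta})$ |
| Corollary 3 | any one, unknown to the algorithm | $1+\varepsilon$ | $O(\kappa^{1+\theta})$ |

Table 1: Polynomial-time contractions that preserve multiway cuts. The bounds of Corollary 3 hold with probability at least $1/2$.

Several of our tools are borrowed. Ball growing comes from [16, 11], and the selection of scales by volume ratios is in the spirit of [19]. The passage from edge lengths to congestion follows Räcke [20], and the enumeration of terminal partitions goes back to [12]. Our linear program is a covering form of the relaxations in [3, 4], and the uncrossing step is from [22, 4]. The potential in Section 3.2.3 is a discrete flat norm [9], used in an increment argument like that of the strong regularity lemma [1].

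## 3 Analysis

The analysis has two parts. First, the regions can be chosen so that the label of a port almost always predicts the labels of its vertices, when errors are weighted by $b$. Each region then faces only a constant number of boundary conditions.

Second, the resulting local problems must be solved, although they are hard to approximate. A local problem is easy when its linear relaxation is close to the sum of its minimum isolating cuts. When it is not, the dual solution gives a mass of small total that accounts for the difference. Adding this mass for the next round raises a bounded potential. Hence in most rounds the local problems that matter are, in aggregate, easy.

### 3.1 Definitions and Assumptions

An edge *crosses* a set $X$ if it meets both $X$ and its complement. Let $f(X)$ be the total weight of these edges. Checking one edge at a time gives
$$f(X\cup Y)\le f(X)+f(Y),\qquad f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).\tag{2}$$
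If $x$ has parts $S_i$, then $\sum_i f(S_i)\le q\operatorname{cut}(x)$.

The subscripts "in" and "bd" restrict $f$ and $\operatorname{cut}$ to inner and border edges. A border edge on which two partitions agree is cut by both or by neither. So if $b$ is formed from the mass $\mu$, then
$$\begin{aligned}\operatorname{cut}_{\rm bd}(y)+\mu(x,y)&\le \operatorname{cut}_{\rm bd}(x)+b(x,y),\\ f_{\rm bd}(X)+\mu(X\triangle S)&\le f_{\rm bd}(S)+b(X\triangle S).\end{aligned}\tag{3}$$
The *prediction error* of a partition $x$ is $\operatorname{err}(x)=b(x,x\circ\pi)$.

To prove Theorem 1, it suffices to show that one run returns $F$ with $w(F)\le Ck^{1+\theta}$ and that, for every $x$,
$$\mathbb E\min_y\big[\operatorname{cut}(y)+\mu(x,y)\big]\le(1+\varepsilon/2)\operatorname{cut}(x).\tag{4}$$
The minimum is over $F$-coarse partitions that use labels of $x$. Indeed, Markov's inequality then shows that (1) holds with probability at least $\varepsilon/4$. The union of the sets kept in $\lceil4s/\varepsilon\rceil$ independent runs fails with probability at most $2^{-s}$.

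Both sides of (4) add over connected components. A component of mass less than 1 can be contracted completely, since a partition that is not constant on it cuts weight at least 1 there. A component with one vertex needs no attention. We therefore assume that $G$ is connected, has an edge, and has $k=\mu(V)\ge1$.

### 3.2 Edge-Cut Analysis

#### 3.2.1 Regions with Few Ports

In the first two lemmas $G$ is a graph, and its edges have lengths $\ell_e>0$ with $\sum_e w_e\ell_e=k$. Let $d$ be the shortest-path distance in $G$, and let $B(v,r)$ be the closed ball. Define
$$\operatorname{vol}(X)=\sum_{v\in X}\sum_{e\ni v}w_e\ell_e,$$
so that $\operatorname{vol}(V)=2k$.

Let $v\in U\subseteq V$, and suppose that the component of $v$ in $G[U]$ is not contained in $B(v,r)$. Follow a path in $G[U]$ from $v$ until it first leaves the ball. Its length exceeds $r$, and each of its edges has weight at least 1 and an endpoint in $U\cap B(v,r)$. Thus
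$$\operatorname{vol}(U\cap B(v,r))>r.\tag{5}$$
In particular, $\operatorname{vol}(B(v,r))\ge r$ for all $v$ and all $r\le1$.

**Lemma 1 (Ball Growing)** *Let $U\subseteq V$, $z\in V$ and $U_t=U\cap B(z,t)$. Suppose that $0\le a<a'$, $g>0$, $Q\ge1$ and $\operatorname{vol}(U_{a'})\le Qg$. Then for some $t\in[a,a']$, the edges between $U_t$ and $U\setminus U_t$ weigh at most*
$$\frac{\ln(Q+1)}{a'-a}\,\big(g+\operatorname{vol}(U_t)\big).$$

**Proof.** Let $c(t)$ be the weight of these edges, and let $\Psi(t)=g+\int_a^t c$. An edge $e$ contributes to $c$ on an interval of length at most $\ell_e$, so $\Psi(t)\le g+\operatorname{vol}(U_t)$. If the claim failed, $(\ln\Psi)'$ would exceed $\ln(Q+1)/(a'-a)$ almost everywhere on $[a,a']$. This would give $\Psi(a')>(Q+1)g$, a contradiction. ∎

**Lemma 2 (Nearby Ports)** *For all $\delta,\theta\in(0,1)$ there is a constant $K$ such that one can find, in polynomial time, a decomposition with at most $K$ ports per region and*
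$$b(V)=O(k^{1+3\theta}),\qquad \sum_v b(v)\,d(v,\pi(v))\le\delta k.$$

**Proof.** Let $M\ge24$ be a large constant, and put $K=\lceil e^{\sqrt M}\rceil$ and $J=\lceil\theta\ln(2k)/\ln M\rceil$. For each $v$, telescoping gives
$$\sum_{j=1}^J\ln\frac{\operatorname{vol}(B(v,M^{1-j}))}{\operatorname{vol}(B(v,M^{-j}))}\le\ln(2k)+J\ln M\le\frac{2J\ln M}{\theta}.$$
Choose $j$ for which the $j$th term, averaged over $v$ according to volume, is at most $2\ln M/\theta$. Put $\rho=M^{-j}$, so that $M\le1/\rho\le M(2k)^\theta$.

Call $v$ *good* if $\operatorname{vol}(B(v,M\rho))\le K\operatorname{vol}(B(v,\rho))$, and *bad* otherwise. By Markov's inequality, the bad vertices have volume at most $\eta k$, where $\eta=4\ln M/(\theta\sqrt M)$.

*Step 1: Enclosing the good vertices.* Let $P$ be a maximal set of good vertices at pairwise distances greater than $2\rho$. Every good vertex is within $2\rho$ of $P$. For $t\in[2\rho,3\rho]$, each edge leaving $N=\{v:d(v,P)\le t\}$ has a bad endpoint. Averaging over $t$, we can choose $N$ so that these edges weigh at most $\eta k/\rho$. For $v\in N$, let $\pi(v)$ be a nearest vertex of $P$.

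*Step 2: Dividing $N$.* Start with $U=N$. For each $z\in P$ in turn, apply Lemma 1 with
$$a=3\rho,\qquad a'=M\rho/4,\qquad g=\operatorname{vol}(B(z,\rho)),\qquad Q=K.$$
Remove $U_t$ from $U$ and make it a region if it is nonempty. This exhausts $N$. The balls $B(z,\rho)$ are disjoint, and so are the regions. Since $a'-a\ge M\rho/8$, the edges cut in this step weigh at most $32k\ln(K+1)/(M\rho)$.

The ports of such a region lie within $M\rho/4+3\rho$ of its center. Among them, let $z'$ have the $\rho$-ball of least volume. The $\rho$-balls of all these ports are disjoint and lie in $B(z',M\rho)$. As $z'$ is good, there are at most $K$ ports.

*Step 3: Dividing the rest.* Start with $U=V\setminus N$, which has volume at most $\eta k$. Put
$$Q=2^{1+1/\theta},\qquad r_i=2^{-i}\rho,\qquad g_i=2kQ^{-i}.$$
Stage $i=1,2,\dots$ repeats the following while some $z\in U$ has $\operatorname{vol}(U\cap B(z,r_i))>g_i$. Apply Lemma 1 with $a=r_i$, $a'=2r_i$ and $g=g_i$, and remove $U_t$ as a region with the single port $z$.

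The hypothesis of Lemma 1 holds because the preceding stage left every ball of radius $r_{i-1}$ centered in $U$ with volume at most $g_{i-1}=Qg_i$ in $U$. For $i=1$ it holds because $g_0=2k$. The edges cut around $U_t$ weigh at most $2\ln(Q+1)\operatorname{vol}(U_t)/r_i$.

Stop after the first stage $h$ with $g_h\le r_h$. By (5), each remaining component of $G[U]$ lies within distance $r_h$ of any of its vertices. Make it a region, with one of its vertices as port. Since $g_i/r_i=(2k/\rho)2^{-i/\theta}$, we have $2^h\le2(2k/\rho)^\theta$. Hence
$$1/r_h\le2M^2(2k)^{3\theta}.$$

*Accounting.* The three steps cut edges of total weight $O(k/r_h)$, which gives the bound on $b(V)$. Every vertex is within $3\rho\le3/M$ of its port. Both endpoints of an edge cut in stage $i$ of Step 3 are within $2r_i$ of their ports, because later regions have no larger radius bound. Adding the contributions of $\mu$ and of the three steps,
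$$\sum_v b(v)\,d(v,\pi(v))\le k\Big(\frac3M+6\eta+\frac{192\ln(K+1)}{M}+8\eta\ln(Q+1)\Big).$$
The last factor tends to zero as $M$ grows, so a suitable $M$ makes it at most $\delta$. ∎

Since the lengths in Lemma 2 are arbitrary, they can be adjusted until no edge lies on too many of the paths from vertices to their ports.

**Lemma 3 (Prediction)** *Fix $\delta,\theta\in(0,1)$ and $q$. In time polynomial in the input size and $k$, one can sample a decomposition of $G$ with at most $K=K(\delta,\theta,q)$ ports per region and $b(V)=O(k^{1+\theta})$, such that every partition $x$ satisfies*
$$\mathbb E\operatorname{err}(x)\le\delta\operatorname{cut}(x).$$

**Proof.** First let $G$ be a graph. Use Lemma 2 with parameters $\delta/3$ and $\theta/3$, and let $\omega=O(k^{1+\theta})$ be its bound on $b(V)$.

Start with $u_e=1$ for every edge, and perform $n_0=\lceil3\omega\ln(2|E|)/\delta\rceil$ iterations. In each one, apply Lemma 2 to the lengths
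$$\ell_e=\frac{k\,u_e}{w_e\sum_{e'}u_{e'}}.$$
Send $b(v)$ units from each $v$ to $\pi(v)$ along a shortest path, and let $a_e$ be the load on $e$. Then $a_e\le\omega$ and $\sum_e\ell_ea_e\le\delta k/3$. Multiply $u_e$ by $1+a_e/(\omega w_e)$.

Each iteration multiplies $\sum_eu_e$ by at most $1+\delta/(3\omega)$. Let $\bar a_e$ be the mean load over all iterations. Since $1+t\ge2^t$ on $[0,1]$, at the end we have
$$2^{\,n_0\bar a_e/(\omega w_e)}\le u_e\le|E|\exp\big(n_0\delta/(3\omega)\big).$$
Therefore $\bar a_e\le2\delta w_e/(3\ln2)\le\delta w_e$.

Return the decomposition of a uniformly random iteration. If $x(v)\ne x(\pi(v))$, the path from $v$ uses an edge cut by $x$. So $\operatorname{err}(x)$ is at most the total load on the cut edges, whose expectation is at most $\delta\operatorname{cut}(x)$.

For general $q$, replace each edge by a clique whose edges have the same weight. Apply the graph case with $\delta/q^2$. The replacement multiplies each edge-cut by at most $q^2$ and does not decrease any $b(v)$. ∎

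#### 3.2.2 Partitioning a Region

Consider one network $H=H_{A,\sigma}$, with terminals $t_1,\dots,t_r$ and cut function $f_H$. Its terminal edges have total weight $b(A)$. A set *isolates* $t_i$ if it contains $t_i$ and no other terminal. Put
$$I_H=\sum_{i=1}^r\min\{f_H(X):X\text{ isolates }t_i\}.$$

**Lemma 4 (Local Partition)** *Let $0<\tau\le1/2$. In polynomial time one can find a partition $y$ of $H$ with labels $1,\dots,r$ and $y(t_i)=i$, a number $L_H\ge I_H$, and a mass $\nu$ on $A$ such that:*

*(a) $\nu(A)\le b(A)$ and $\operatorname{cut}_H(y)\le b(A)$.*

*(b) If $X_i$ isolates $t_i$ for each $i$, then*
$$L_H\le\sum_if_H(X_i)+\nu\Big(A\setminus\bigcup_iX_i\Big).$$

*(c) Every partition $x$ of $H$ with $x(t_i)=i$ for all $i$, possibly using further labels, satisfies*
$$\operatorname{cut}_H(y)\le\operatorname{cut}_H(x)+2\tau I_H+\frac2\tau(L_H-I_H).$$

**Proof.** If $r=1$, take $y$ constant, $L_H=0$ and $\nu=0$. Let $r\ge2$, and drop the subscript $H$. For a real function $\phi$ on the vertices, define
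$$\hat f(\phi)=\sum_ew_e\big(\max_e\phi-\min_e\phi\big)=\int_{-\infty}^{\infty} f(\{\phi>t\})\,dt.$$
This functional is subadditive.

*The linear program.* Let $L$ be the minimum of $\sum_i\hat f(\phi_i)$ over functions $\phi_i$ with values in $[0,1]$, subject to $\phi_i(t_i)=1$, $\phi_i(t_j)=0$ for $j\ne i$, and the covering constraints
$$\sum_i\phi_i(v)\ge1\qquad(v\in A).$$
Let $\nu\ge0$ be optimal dual multipliers of the covering constraints. By duality,
$$L\le\sum_i\hat f(\phi_i)+\sum_{v\in A}\nu(v)\Big(1-\sum_i\phi_i(v)\Big)$$
whenever the $\phi_i$ satisfy the remaining constraints. Indicator functions give (b). Setting every $\phi_i$ equal to 1 on $A$ gives $0\le(r-1)(b(A)-\nu(A))$, so $\nu(A)\le b(A)$.

*Rounding.* Now let the $\phi_i$ be optimal, and put $c(t)=\sum_if(\{\phi_i>t\})$. For $0\le t<1$, the set $\{\phi_i>t\}$ isolates $t_i$, so $c(t)\ge I$. Also $\int_0^1c=L$. Thus $D=L-I$ is nonnegative, and
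$$\int_0^\tau c\le\tau I+D.$$
Choose $t\in[0,\tau)$ with $c(t)\le I+D/\tau$, and put $Y_i=\{\phi_i>t\}$.

To cover the vertices outside all the $Y_i$, consider $\psi=\sum_i\min(\phi_i,\tau)$. It equals $\tau\le1/2$ at the terminals and is at least 1 at every uncovered vertex. By subadditivity,
$$\hat f(\psi)\le\int_0^\tau c\le\tau I+D.$$
Hence some level set $Z=\{\psi>t'\}$ with $t'\in[1/2,1)$ has $f(Z)\le2(\tau I+D)$. It contains all uncovered vertices and no terminal. Add $Z$ to $Y_1$.

If two of the sets overlap, the second inequality in (2) shows that one of them can give up the overlap without increasing its value of $f$. Do this for each pair. The result is a partition $y$ whose parts $Y_i$ isolate the terminals and satisfy
$$\sum_if(Y_i)-I\le D/\tau+2\tau I+2D\le2\tau I+2D/\tau.\tag{6}$$

*Comparison with $x$.* Let $X_i$ be the set of vertices of $Y_i$ that $x$ labels $i$. It isolates $t_i$.

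An edge cut by $y$ but not by $x$ meets some $Y_i$ whose index differs from the label that $x$ gives the edge. It crosses $Y_i$ and does not cross $X_i$. Conversely, an edge that crosses $X_i$ but not $Y_i$ lies inside $Y_i$. It is cut by $x$ and not by $y$, and it has this property for only one $i$. Therefore
$$\operatorname{cut}(y)-\operatorname{cut}(x)\le\sum_i\big(f(Y_i)-f(X_i)\big)\le\sum_if(Y_i)-I.$$
With (6), this proves (c).

Finally, if $\operatorname{cut}(y)>b(A)$, replace $y$ by the partition that gives all of $A$ label 1. Its edge-cut is at most $b(A)$, so (a) holds and (c) remains true. ∎

#### 3.2.3 Effect of Reweighting

Fix a partition $x$ with parts $S_i$, and define
$$\Phi_j=\sum_i\min_{X\subseteq V}\big[f(X)+\mu_j(X\triangle S_i)\big].$$
This quantity is used only in the analysis. Taking $X=S_i$ shows that
$$0\le\Phi_j\le q\operatorname{cut}(x).\tag{7}$$

**Lemma 5 (One Round)** *Let $e_j$ be the prediction error of $x$ in round $j$. There is a partition $y_j$, using labels of $x$ and cutting only edges kept in that round, such that*
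$$\begin{aligned}\operatorname{cut}(y_j)+\mu(x,y_j)\le{}&\operatorname{cut}(x)+2e_j+2\tau\big(q\operatorname{cut}(x)+2e_j\big)\\&+\frac2\tau\big(\Phi_{j+1}-\Phi_j+4e_j\big).\end{aligned}$$

**Proof.** Let $z=x\circ\pi$, with parts $Z_i$. Then $\sum_ib(S_i\triangle Z_i)=2e_j$. In each region $A$, take the network $H_{A,\sigma}$ in which $\sigma$ groups the ports by their labels under $x$. Give its terminals these labels.

Let $I$, $L$ and $\nu$ be the sums over all regions of the corresponding objects of Lemma 4. Let $y_j$ combine the local partitions. It cuts only kept edges.

By (3), and since $\mu\le\mu_j$,
$$\operatorname{cut}(y_j)+\mu(x,y_j)\le\big[\operatorname{cut}_{\rm in}(y_j)+b(y_j,z)\big]+\operatorname{cut}_{\rm bd}(x)+e_j.$$
The bracket is the sum of the edge-cuts of $y_j$ in the local networks. The same sum for $x$ is $\operatorname{cut}_{\rm in}(x)+e_j$. So Lemma 4(c) gives
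$$\operatorname{cut}(y_j)+\mu(x,y_j)\le\operatorname{cut}(x)+2e_j+2\tau I+\frac2\tau(L-I).\tag{8}$$

It remains to bound $I$ and $L-I$. Define
$$h_i(X)=f_{\rm in}(X)+b(X\triangle Z_i).$$
This is a sum of separate terms for the regions. If label $i$ occurs among the ports of $A$, the term for $A$ is $f_H((X\cap A)\cup\{t_i\})$. Otherwise it is $f_H(X\cap A)$, whose minimum is zero. Hence
$$I=\sum_i\min_Xh_i(X)\le\sum_ih_i(S_i)\le q\operatorname{cut}(x)+2e_j.\tag{9}$$

Put $\beta=\sum_if_{\rm bd}(S_i)$. By (3) and the triangle inequality, every set $X$ satisfies
$$f(X)+\mu_j(X\triangle S_i)\le h_i(X)+f_{\rm bd}(S_i)+b(S_i\triangle Z_i).$$
Minimizing over $X$ and summing over $i$ gives
$$\Phi_j\le I+\beta+2e_j.\tag{10}$$

Now let the sets $X_i$ attain the minima in $\Phi_{j+1}$. In each region, add the sets $X_i\cap A$ of the labels without a terminal to the set of some label with a terminal. By the first inequality in (2) and Lemma 4(b),
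$$L\le\sum_ih_i(X_i)+\nu\Big(V\setminus\bigcup_iX_i\Big).$$
A vertex outside every $X_i$ lies in some $S_i\setminus X_i$. Therefore
$$L\le\sum_i\big[f_{\rm in}(X_i)+(b+\nu)(X_i\triangle S_i)\big]+2e_j.$$
By (3) we also have $\beta\le\sum_i[f_{\rm bd}(X_i)+b(X_i\triangle S_i)]$. Since $\mu_{j+1}\ge2b+\nu$, adding these two inequalities gives
$$L+\beta\le\Phi_{j+1}+2e_j.\tag{11}$$
Equations (10) and (11) give $L-I\le\Phi_{j+1}-\Phi_j+4e_j$. Substituting this and (9) into (8) completes the proof. ∎

**Proof of Theorem 1.** Set
$$\tau=\frac{\varepsilon}{16q},\qquad R=\Big\lceil\frac{16q}{\tau\varepsilon}\Big\rceil,\qquad\delta=\frac{\tau\varepsilon}{64},$$
and choose $\theta'\in(0,1)$ with $(1+\theta')^R\le1+\theta$. In round $j$, apply Lemma 3 to the mass $\mu_j$ with parameters $\delta$ and $\theta'$, using fresh random bits.

A region has at most $K^K$ local networks. By Lemma 4(a), both $\mu_{j+1}(V)$ and the weight kept in round $j$ are at most
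$$(K^K+2)\,b(V)=O\big(\mu_j(V)^{1+\theta'}\big).$$
After $R$ rounds, $w(F)=O(k^{1+\theta})$. The running time is polynomial because $R$ and $K$ are constants.

Conditioned on the earlier rounds, $\mathbb E\,e_j\le\delta\operatorname{cut}(x)$. Average Lemma 5 over the $R$ rounds. The differences of the $\Phi_j$ telescope, and (7) bounds their sum. The left side of (4) is therefore at most
$$\operatorname{cut}(x)\Big(1+2\delta+2\tau(q+2\delta)+\frac{2q}{\tau R}+\frac{8\delta}{\tau}\Big)\le(1+\varepsilon/2)\operatorname{cut}(x).$$
This proves (4), and with it the theorem. ∎

#### 3.2.4 Balanced Partitions and Terminal Cuts

In this section $\varepsilon,\theta\in(0,1)$ are fixed, and all algorithms are randomized and run in polynomial time.

**Corollary 1 (Balanced Partitions)** *Let $x$ be a $p$-way partition of an unweighted $n$-vertex graph, with $\operatorname{cut}(x)\le c$ and $c\ge1$. Given $p$ and $c$, but not $x$, one can contract the graph to $O((pc)^{1+\theta})$ edges. With probability at least $1/2$, the coarse graph has a $p$-way partition with edge-cut at most $(1+\varepsilon)c$ that differs from $x$ on at most $\varepsilon n/p$ original vertices.*

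**Proof.** Take $k=2pc/\varepsilon$ and give each vertex mass $k/n$. If $k$ exceeds the number of edges, keep them all. Otherwise apply Theorem 1. By (1), at most $2cn/k$ vertices move. ∎

For instance, a three-dimensional mesh with a bisection of size $O(n^{2/3})$ can be contracted to $O(n^{2/3+\theta})$ edges, with a total loss of $1+\varepsilon$ and imbalance $\varepsilon$.

The construction also gives a full multilevel hierarchy. Run it with the values $k_i=k_0/2^i\ge1$, and at level $i$ keep the union of the outputs for $k_i,k_{i+1},\dots$. The coarse graphs are nested, and level $i$ has weight $O(k_i^{1+\theta})$. Each level satisfies (1) with respect to the original graph, so the loss does not compound.

**Corollary 2 (Arbitrary Weights)** *Let $G$ have $m$ edges with arbitrary positive weights, each containing at most $q$ vertices for a fixed $q$, and let $\mu(V)>0$. Then the conclusion of Theorem 1 holds with $w(F)=O(s\,m^\theta\mu(V))$, in time polynomial in the input size and $s$.*

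**Proof.** Keep every edge lighter than $\mu(V)/m$. Remove it from $G$ and add its weight to the mass of each of its vertices. After scaling by $m/\mu(V)$, all remaining weights are at least 1 and the total mass is at most $(q+1)m$. Apply Theorem 1. Inequality (3), with the removed edges in the role of border edges, gives (1) in $G$. ∎

**Corollary 3 (Multiway Cuts)** *Let $G$ be an unweighted graph with a set $T$ of terminals of total degree $\kappa\ge1$. One can compute each of the following contractions, none of which merges two terminals.*

*(a) A graph with $O(\kappa^{1+\theta})$ edges in which, for each fixed partition of $T$, the minimum cut separating its classes grows by a factor of at most $1+\varepsilon$ with probability at least $1/2$.*

*(b) A graph with $O(\kappa^{2+\theta})$ edges in which, with probability at least $1/2$, this holds for all partitions of $T$ at once.*

*(c) A graph with $O(c^{1+\theta})$ edges, where $c\ge1$ is the minimum cut separating all terminals from one another. With probability at least $1/2$, its optimum is at most $(1+\varepsilon)c$.*

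**Proof.** Keep all edges at terminals. Apply Theorem 1 to $G-T$, with $\mu(v)$ equal to the number of edges from $v$ to $T$. Given an optimal partition $x$ of $G$, take $y$ from (1) and extend it by $x$ on $T$. The cut on the terminal edges grows by at most $\mu(x,y)$. This proves (a).

There are at most $\kappa^\kappa$ partitions of the non-isolated terminals. Taking $s=\lceil\kappa\log_2\kappa\rceil+1$ and using $\theta/2$ in place of $\theta$ proves (b).

For (c), we use the isolation lemma of [7]: contracting the side of a terminal in a minimum cut that separates it from the other terminals does not change the optimal multiway cut. Do this for each terminal in turn. The degree of each terminal is then at most the boundary of its part in an optimal partition of the resulting graph. So the total terminal degree is at most $2c$, and (a) applies. ∎

Solutions of the contracted graph lift with the same cost. Part (c) is thus a randomized approximate kernelization scheme, in the sense of [17], of almost linear size. The exact kernel of [21] has $O(c^6)$ edges.

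#### 3.2.5 Limits of Coarsening

The overhead $m^\theta$ in Corollary 2 cannot be made polylogarithmic, even for two parts and any constant loss. By the proof of that corollary, the same is true of $k^\theta$ in Theorem 1.

**Theorem 2 (Lower Bound)** *For every $\alpha\ge1$ there are a constant $c_\alpha>0$ and weighted graphs with masses, with arbitrarily large numbers $m$ of edges, that have the following property. Let $F$ be a random edge set. Suppose that for each two-way partition $x$, with probability at least $1/2$ some $F$-coarse $y$ satisfies $\operatorname{cut}(y)+\mu(x,y)\le\alpha\operatorname{cut}(x)$. Then*
$$\mathbb E\,w(F)\ge\mu(V)\exp\big(c_\alpha\sqrt{\ln m}\big).$$

**Proof.** Let $\lambda=1/(2\alpha)$, let $D$ be large, and put $N=\lfloor e^{\lambda^2D/5}\rfloor$. Choose unit vectors $a_1,\dots,a_N\in\mathbb R^D$ with $|\langle a_i,a_j\rangle|\le\lambda$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

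Let $\gamma$ be the standard Gaussian density. The vertices of the graph are the cells of the arrangement of the hyperplanes $\Pi_i=a_i^\perp$. Two cells are adjacent if they share a facet, and the weight of the edge is the integral of $\gamma$ over that facet. The mass of a cell is $\lambda^{-1}\int\|\xi\|\gamma(\xi)\,d\xi$ over the cell. Then $\mu(V)\le\sqrt D/\lambda$. There are at most $(N+1)^D$ cells, so $N\le m\le N(N+1)^D$ and $\ln m=O(D^2)$.

The half-space $S_i=\{\xi:\langle a_i,\xi\rangle>0\}$ defines a partition $x$ with edge-cut $w_0=(2\pi)^{-1/2}$. Also $\int_{S_i}\langle a_i,\xi\rangle\gamma=w_0$. Suppose that $y$ is as in the statement, and let $S$ be its part with the label of $S_i$.

Apply the divergence theorem on $S$ to the field $a_i\gamma$, whose divergence is $-\langle a_i,\xi\rangle\gamma$. On a facet outside $\Pi_i$, the normal has inner product at most $\lambda$ with $a_i$ in absolute value. Writing $F_i$ for the edges of $F$ that lie in $\Pi_i$, we get
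$$\begin{aligned}w_0&\le\int_S\langle a_i,\xi\rangle\gamma+\lambda\,\mu(S\triangle S_i)\\&\le w(F_i)+\lambda\big(f(S)+\mu(S\triangle S_i)\big)\le w(F_i)+w_0/2.\end{aligned}$$
So $\mathbb E\,w(F_i)\ge w_0/4$. The sets $F_i$ are disjoint, which gives $\mathbb E\,w(F)\ge Nw_0/4$. The ratio of this bound to $\mu(V)$ is $e^{\Omega(D)}$, and $D=\Omega(\sqrt{\ln m})$. ∎

### 3.3 Vertex Separator Analysis

Karypis and Kumar also estimate the growth of vertex separators. They obtain a factor of 1.06 per level in planar triangulations, after redundant vertices are dropped [14]. Because Theorem 1 allows edges with more than two vertices, it applies to this setting as well.

A *separation* is a partition $(X;V_1,\dots,V_p)$ of the vertices in which no edge joins two different sets $V_i$.

**Theorem 3 (Vertex Separators)** *Fix $\varepsilon,\theta\in(0,1)$ and $\Delta\ge1$. Given an $n$-vertex graph of maximum degree $\Delta$ and $1\le k\le n$, one can find in randomized polynomial time a set $W$ of $O(k^{1+\theta})$ vertices with the following property. For each fixed separation $(X;V_1,\dots,V_p)$, with probability at least $1/2$ there is a separation $(X';V'_1,\dots,V'_p)$ with*
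$$X'\subseteq W,\qquad|X'|\le(1+\varepsilon)|X|,$$
*in which at most $2|X|n/k$ vertices outside $X\cup X'$ change their part.*

**Proof.** Build a hypergraph with a node of mass zero for each edge of the graph, and a node $v^*$ of mass $k/n$ for each vertex $v$. For each $v$, add a hyperedge $e_v$ of weight 1 that contains $v^*$ and the nodes of the edges at $v$. Apply Theorem 1 with $q=\Delta+1$, and put $W=\{v:e_v\in F\}$.

For $v\in V_i$, give all nodes of $e_v$ the label $i$. This is consistent because no edge joins different parts. Give the remaining nodes label 1. The resulting partition $x$ has $\operatorname{cut}(x)\le|X|$.

Take $y$ from (1). Let $X'$ consist of the vertices whose hyperedges are cut by $y$, and put each other vertex $v$ in the part $y(v^*)$. Adjacent vertices outside $X'$ have intersecting uncut hyperedges, so they lie in the same part. Both bounds now follow from (1). ∎

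The components of the graph outside $W$ can therefore be contracted before the separator is chosen. No vertices need to be dropped when it is projected back.

## 4 Concluding Remarks

The loss that accumulates from level to level in the classical analysis is not inherent in contraction. Every graph can be coarsened so that a given but unknown partition survives almost unchanged, and the coarse graph need only be slightly heavier than the scale of that partition's cut. This holds without refinement and for any number of parts.

These results do not analyze random or heavy-edge matching, and the algorithm is not a practical substitute for them. It is far from linear time, and the proof gives a constant $C$ that is doubly exponential in a polynomial in $q/(\varepsilon\theta)$. It also bounds the number of coarse vertices only through the total edge weight, so it does not promise a coarse graph of constant size.

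Three questions remain. The necessary overhead lies between $\exp(\Omega(\sqrt{\log k}))$ and $k^\theta$, and we have not determined it. We have not shown that one graph of almost linear size serves all multiway partitions at once, since Corollary 3(b) pays a further factor of $\kappa$. Finally, Theorem 3 requires bounded degree, and our proof gives no useful bound for vertex separators when the degrees are large.
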